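# Groupoidal Semantics of Directed Rough Sets: The Finite Basis Problem for Finite Commutative Directoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the groupoidal approach to directed rough sets, the sum of two objects is replaced by a chosen common upper bound. When parthood is a partial order and the choice is symmetric, the resulting algebras are the commutative directoids of Ježek and Quackenbush. In this research the finite basis problem is solved for all finite commutative directoids. Such an algebra is finitely based if and only if it satisfies two explicit four-variable identities, or equivalently, lies in the variety generated by a particular four-element directoid. A five-element directoid is shown to lie in the variety of no finitely based finite groupoid. A seven-element commutative directoid is proved to be inherently nonfinitely based, and to be the only such commutative directoid with at most seven elements. It follows that a finite up-directed ordered set carries a finitely based directoid exactly when every two overlapping objects have a least upper bound.

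## 1. Introduction

A relation is *up-directed* if any two objects are related to a common third. Mani and Radeleczki [16] base their directed rough sets on this property, because vague concepts often have common extensions without having a least one. Choosing an extension $ab$ for each pair gives a groupoid. The relation, and hence every approximation, can be recovered from this groupoid. The choice is read in [16] as a decision, and the problem of constructing the best groupoid operations is raised there. Particular choices are studied further in [15].

A basic demand on an algebraic semantics is that its laws should follow from finitely many of them. For least upper bounds the three semilattice laws suffice. It is therefore natural to ask which other choices have a finite description. The question is answered here for finite spaces with transitive parthood and symmetric choice, that is, for finite commutative directoids. By Theorem 7, such a groupoid is finitely based if and only if it satisfies

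$$a\le b\le e\ \&\ ac\le e\ \longrightarrow\ bc\le e,\qquad\qquad p,q\le y\ \longrightarrow\ yc\le (y(pq))c .$$

Consequently only three finitely generated varieties of commutative directoids are finitely based. In the presence of a least object, only the least upper bound gives a finitely based finite directoid. One of the obstructions applies to arbitrary finite groupoids, and so it also reaches non-transitive parthood.

Background is collected in the next section. The laws and a membership criterion are introduced in the third section, and the critical examples in the fourth. The finitely based case is settled in the fifth section, and the classification is completed in the sixth. Inherently nonfinitely based directoids are the subject of the seventh. Consequences for parthood are drawn in the eighth section, and open questions are listed in the ninth.

## 2. Some Background

### 2.1. Context of this Research

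The finite basis property of finite algebras is undecidable in general [17], and is NP-hard for semirings [10]. Among groupoids obtained from relations, the varieties generated by all tournaments [13] and by all order algebras [7] are nonfinitely based.

Directoids were introduced in [14], and Hajilarov [8] published a commutative directoid as an inherently nonfinitely based example. The following details are reported from memory, and no proof depends on them.

- The finite basis question for finite commutative directoids, and the study of minimal nonassociative varieties, go back to [14].
- The example of [8] has six elements.
- Later work of Ježek, McNulty and Owens (see [18]) showed that this example is not inherently nonfinitely based, and produced a locally finite variety of commutative directoids that is.

No priority is claimed for the mere existence of a nonfinitely based directoid, or for Theorem 3, which may be known in some form. The contributions are the classification, the five-element obstruction and the determination of the smallest inherently nonfinitely based example.

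Several techniques are borrowed. Proposition 5 is a version of the usual collapse of tuples with an absorbing coordinate, and the algebra of Section 7.1 is a relative of those in [3]. Coloring obstructions to membership in a variety are used in [11, 12]. Proposition 2 is a minimal set argument in the manner of [9].

### 2.2. Algebraic Concepts

The variety generated by a groupoid $A$ is denoted by $\mathcal V(A)$. The groupoid is *finitely based* if $\mathcal V(A)$ is defined by finitely many identities. A finite groupoid is *inherently nonfinitely based* if it belongs to no finitely based locally finite variety. Unbracketed products associate to the left.

**Proposition 1.** *Let $A$ be a finite groupoid. For each $k$, let $B_k$ be a groupoid whose $k$-generated subgroupoids lie in $\mathcal V(A)$.*

1. *If no $B_k$ lies in $\mathcal V(A)$, then $A$ is nonfinitely based.*
2. *If every $B_k$ is finitely generated and infinite, then $A$ is inherently nonfinitely based.*

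*Proof.* This standard criterion holds because $B_k$ satisfies every identity of $A$ in at most $k$ variables. ∎

**Proposition 2.** *Every finite nonempty groupoid $Y$ has a polynomial expression $g(x)$ in which $x$ occurs, and which is constant on $Y$.*

*Proof.* Among the polynomial expressions in which $x$ occurs, choose $f$ with $U=f(Y)$ of least size. For $a\in Y$, the map $L_a(y)=f(ay)$ sends $U$ into $U$. It is onto $U$, by minimality applied to $f(a\,f(x))$. Hence $L_a^n(b)=b$ for $n=|U|!$ and $b\in U$. Fix $b\in U$ and take $g(x)=L_x^n(b)$. ∎

### 2.3. Groupoids and Binary Relations

A space $\langle S,R\rangle$ is *up-directed* if $(\forall a,b)(\exists c)\,Rac\ \&\ Rbc$. The *neighborhood* of $a$ is $[a]=\{x: Rxa\}$. A *groupoid of $S$* is obtained by putting $ab=b$ when $Rab$, and otherwise choosing for $ab$ some $c$ with $Rac\ \&\ Rbc$ (see [4, 16]).

A *join directoid* is an ordered set with a product such that $a,b\le ab$, and such that $ab=ba=b$ whenever $a\le b$. These groupoids form a finitely based variety [14], in which $s\le t$ abbreviates $st=t$. The commutative ones are exactly the commutative groupoids of up-directed ordered sets.

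*In Sections 3–7, "directoid" means commutative join directoid.* Three facts will be used freely.

- The value of a subterm is below the value of the term.
- An unbracketed product is unchanged by deleting a factor whose value has occurred as an earlier factor.
- If $e$ is not a greatest element of a join directoid $A$, then $\{x:x\not\le e\}$ is absorbing. Collapsing this set to one element $\infty$ gives a quotient $A_e$.

### 2.4. Combinatorial Concepts

**Theorem 1** ([5]). *For all $h,k$ there is a finite graph of chromatic number greater than $h$ with no cycle of length at most $k$.*

**Theorem 2** ([1], Thm. 4.4). *For all $h,m\ge1$ there is a finite nonempty space $\langle X,R\rangle$ that has no closed directed walk of length between $1$ and $m$, and in which every set of at most $h$ points is contained in a neighborhood.*

Families with the second property below are called cover-free [6].

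**Proposition 3.** *For all $h,m\ge1$ there is a finite set $X$ with a family $\mathcal H$ of nonempty proper subsets such that*

1. *every set of at most $2h$ points is contained in a member of $\mathcal H$, and*
2. *no member is contained in the union of $m$ or fewer other members.*

*Proof.* Let $I$ have $2hm+1$ elements and let $J$ be the set of its $2h$-element subsets. Put $X=I\times J$ and $H_j=(j\times J)\cup(I\times\{j\})$ for $j\in J$. The first property is clear. Given $j_1,\dots,j_m\ne j$, choose $i\notin j_1\cup\dots\cup j_m$. Then $(i,j)$ lies in $H_j$ and in no $H_{j_l}$. ∎

## 3. Laws of Choice: Basic Results

**Definition 1.** The following universally quantified conditions on a directoid will be considered:

$$w\le x,y\le e\ \longrightarrow\ xy\le e \tag{sum}$$

$$a\le b\ \&\ c\le d\ \&\ ad\le e\ \&\ bc\le e\ \longrightarrow\ bd\le e \tag{cross}$$

$$a\le b\le e\ \&\ ac\le e\ \longrightarrow\ bc\le e \tag{inh}$$

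$$p,q\le y\ \longrightarrow\ yc\le (y(pq))c \tag{stab}$$

$$w\le p,q\le y\ \&\ w\le c\ \&\ yc\le e\ \&\ pq\le e\ \longrightarrow\ (y(pq))c\le e \tag{step}$$

Two elements *overlap* if they have a common lower bound. So (sum) says that the product of overlapping elements is their least upper bound.

**Proposition 4.** *In directoids each of these conditions is equivalent to one identity. Moreover, (inh) implies (cross), and (cross) implies (sum).*

*Proof.* Replace each variable in turn by its product with the terms required to lie below it. The premises then hold automatically, and nothing changes if they held already. For example, (inh) and (stab) become

$$(ab)c\le e(ab)(ac),\qquad\qquad (ypq)c\le \big((ypq)(pq)\big)c .$$

The premises of (cross) give $a\le b\le e$ and $ad\le e$, so (inh) applies. Taking $a=c=w$ in (cross) gives (sum). ∎

**Definition 2.** Let $C$ be a directoid with greatest element $\infty$, and let $C^-=C\setminus\{\infty\}$.

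- A product is *proper* if it is not $\infty$.
- An *ideal* is a down-set of $C^-$ closed under proper products.
- $C$ is *exact* if every proper product is a least upper bound.
- A *$k$-part* of $C$ is a subdirectoid generated by $\infty$ and at most $k$ further elements, called its *generators*.

If $G$ is another directoid with a greatest element, a *test* of $C$ in $G$ is a map $\lambda:C^-\to G^-$ that preserves proper products. It *detects* a pair $u,v$ if $\lambda(u)\lambda(v)=\infty$.

Thus a test is an isotone map that preserves the proper products of incomparable elements.

**Proposition 5.** *Let $\mathcal V$ be a nontrivial variety of directoids. Suppose that tests in members of $\mathcal V$ separate the points of $C^-$, and detect every pair $u,v\in C^-$ with $uv=\infty$. Then $C\in\mathcal V$.*

*Proof.* Let $s=t$ hold in $\mathcal V$. Since $\mathcal V$ contains the two-element semilattice, $s$ and $t$ have the same variables. If one of these is assigned $\infty$, both sides are $\infty$. So consider an assignment $\bar u$ in $C^-$.

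- If $s(\bar u)\ne\infty$, then $s(\lambda\bar u)=\lambda(s(\bar u))\neq\infty$ for every test $\lambda$.
- If $s(\bar u)=\infty$, a minimal subterm with value $\infty$ multiplies two elements of $C^-$. A test detecting this pair gives $s(\lambda\bar u)=\infty$.

The same holds for $t$. Hence both values are $\infty$ or neither is. In the latter case they agree under all tests in members of $\mathcal V$, and so are equal. ∎

Let $\mathbf E$ be the four-element directoid with $p,q<e<\infty$ and $pq=\infty$.

**Proposition 6.** *Let $C$ be a directoid with greatest element $\infty$.*

1. *Let $I,J$ be disjoint ideals, possibly empty, with $uv=\infty$ for all $u\in I$ and $v\in J$. Labelling $I$ by $p$, $J$ by $q$ and the rest of $C^-$ by $e$ is a test in $\mathbf E$.*
2. *If $C$ is exact, then tests in $\mathbf E$ separate the points of $C^-$. Every $k$-part of $C$ is then exact, and has fewer than $2^k$ elements other than $\infty$.*

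*Proof.* In (1), the elements labelled $e$ form an up-set, so proper products with such a factor are preserved. Any other proper product lies within $I$ or within $J$.

In (2), every principal down-set ${\downarrow}u$ of $C^-$ is an ideal, and (1) applies with $J=\emptyset$. Each element of a $k$-part other than $\infty$ is the least upper bound of a nonempty set of generators. ∎

## 4. Illustrative Examples

Each directoid in Table 1 has a greatest element $\infty$, and an element $e$ above all the remaining ones. Products of incomparable elements that are not listed equal $\infty$.

| Directoid | Size | Order below $e$ | Proper products of incomparable elements |
|---|---|---|---|
| $\mathbf E$ | 4 | $p$; $q$ | none |
| $\mathbf D$ | 5 | $0<p,q$ | none |
| $\mathbf N$ | 5 | $a<b$; $c$ | $ac=e$ |
| $\mathbf T_1$ | 6 | $a<b$; $c<d$ | $ad=bc=e$ |
| $\mathbf T_2$ | 6 | $a<b$; $c<d$ | $ac=ad=bc=e$ |
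| $\mathbf K$ | 7 | $0<p,q<r,s$ | $pq=s$ |

*Table 1: Critical Directoids*

Each of them has a subdirectoid isomorphic to $\mathbf E$.

**Proposition 7.** *For a directoid $A$, the following occur as quotients of subdirectoids of $A$:*

1. *$\mathbf E$, if $A$ is not a semilattice;*
2. *$\mathbf D$, if (sum) fails;*
3. *$\mathbf T_1$ or $\mathbf T_2$, if (sum) holds and (cross) fails;*
4. *$\mathbf N$, if (sum) holds and (inh) fails.*

*Proof.*

1. Some product is not a least upper bound, so there are $p,q\le e$ with $pq\not\le e$. Take $\{p,q,e,\infty\}$ in $A_e$.
2. Add a common lower bound of $p$ and $q$ to the same configuration.
3. Let $a,b,c,d,e$ witness the failure. Then $a\neq b$ and $c\ne d$. By (sum), $b$ and $d$ do not overlap. Hence $W=\{x\le e: a,c\le x\}$ is disjoint from $\{a,b,c,d\}$. By (sum) again, multiplying an element of $W$ by an element of $W\cup\{a,b,c,d\}$ gives an element of $W$. So $W\cup\{a,b,c,d,\infty\}$ is a subdirectoid of $A_e$ in which $W$ can be collapsed to a point. The quotient is $\mathbf T_2$ if $ac\le e$, and $\mathbf T_1$ otherwise.
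4. Let $a,b,c,e$ witness the failure. Now $b$ and $c$ do not overlap, and the preceding argument applies with $d$ omitted. ∎

## 5. Finitely Based Groupoidal Semantics

**Theorem 3.** *A commutative directoid lies in $\mathcal V(\mathbf E)$ if and only if it satisfies (inh) and (stab). The subvarieties of $\mathcal V(\mathbf E)$ are the trivial variety, the semilattices and $\mathcal V(\mathbf E)$ itself. All three are finitely based.*

*Proof.* In $\mathbf E$, an instance of (inh) is trivial unless $b$ and $c$ are incomparable, and then $a=b$. In an instance of (stab), $y(pq)$ is $y$ or $\infty$. So $\mathbf E$ satisfies both laws.

Conversely, let $C$ satisfy both laws, and hence (sum). Fix an assignment in $C$, and identify terms with their values.

*Claim.* If every variable of $v$ occurs in $u$, and $u\le e$ and $vd\le e$, then $ud\le e$.

List the non-variable subterms $v_1,\dots,v_n$ of $v$, each after its own subterms. Put $y_0=u$ and $y_i=y_{i-1}v_i$. Both factors of $v_i$ lie below $y_{i-1}$. So (stab) gives $y_{i-1}d\le y_id$. Since $v_i\le v\le e$, (sum) gives $y_i\le e$ by induction. Finally $v\le y_n\le e$, so (inh) gives $y_nd\le e$. This proves the claim.

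It suffices to show that each inequality $s\le t$ valid in $\mathbf E$ holds in $C$. Use induction on $s$. If $s$ is a variable, it must occur in $t$, and the inequality follows. Let $s=s_1s_2$, so that $s_1,s_2\le t$ in $C$ by induction.

- If $s_1$ and $s_2$ share a variable, (sum) gives $s\le t$.
- Otherwise evaluate in $\mathbf E$, sending the variables of $s_1$ to $p$, those of $s_2$ to $q$, and all others to $e$. Then $s$, and therefore $t$, has value $\infty$. Up to commutativity, $t$ has a subterm $t_1t_2$ whose factors have values $p$ and $q$. All variables of $t_i$ then occur in $s_i$. Starting from $t_1t_2\le t$ in $C$, the claim gives $s_1t_2\le t$, and then $s_1s_2\le t$.

The list of subvarieties follows from Proposition 7(1), and the finite basis from Proposition 4. ∎

## 6. Nonfinitely Based Groupoidal Semantics

Throughout this section $A$ is finite, $h=|A|$, and $k\ge1$ is arbitrary. In each case a directoid outside $\mathcal V(A)$ is constructed whose $k$-parts lie in $\mathcal V(A)$. Proposition 1 then applies.

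For a set $X$, a disjoint copy is denoted by $X'$, and the copy of $U\subseteq X$ by $U'$. The sets $X$ and $X'$ are the two *sides*. A *block* is a nonempty subset of one side.

### 6.1. Failure of the Cross Law

**Theorem 4.** *Let $A$ be any finite groupoid. If $\mathcal V(A)$ contains $\mathbf D$, $\mathbf T_1$ or $\mathbf T_2$, then $A$ is nonfinitely based.*

*Proof.* Take $X$ and $\mathcal H$ from Proposition 3 with $m=2^k$, and let $\mathcal Z=\{H\cup H':H\in\mathcal H\}$. Define two exact directoids. Each consists of sets ordered by inclusion, with $e<\infty$ added on top.

- The sets of $B_1$ are the blocks and the members of $\mathcal Z$. The product of two sets is their union if that belongs to $B_1$, and is $\infty$ otherwise.
- The sets of $B_2$ are the blocks. The product of two blocks is their union if that is a block, is $e$ if the union belongs to $\mathcal Z$, and is $\infty$ otherwise.

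**Marks.** Let $C$ be a $k$-part of either directoid, and let $u,v\in C^-$ have product $\infty$. Then $W=u\cup v$ meets both sides and is not in $\mathcal Z$. Every set in $C$ is a union of generators. Let $\mathcal Z_0$ consist of the members of $\mathcal Z$ that are contained in $W$ and are unions of generators. Since $|\mathcal Z_0|<2^k$, each $Z\in\mathcal Z_0$ has on each side a *private point*, lying in no other member of $\mathcal Z_0$.

There is a set $M\subseteq W$ that meets both sides and has exactly one point in each $Z\in\mathcal Z_0$. If $\mathcal Z_0$ is empty, take $M=W$. Otherwise choose $\alpha\in W$ outside some member of $\mathcal Z_0$. Let $M$ consist of $\alpha$ and, for each $Z\in\mathcal Z_0$ missing $\alpha$, one private point of $Z$ on the side opposite to $\alpha$.

**Parts of $B_1$.** A set $w\in C$ contained in $W$ is a block or belongs to $\mathcal Z_0$. So it meets $M$ on at most one side. Label it $p$ if it meets $M\cap X$, $q$ if it meets $M\cap X'$, and $0$ otherwise. Label the rest of $C^-$ by $e$.

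A proper product of two subsets of $W$ is their union, so this is a test in $\mathbf D$. Since $M\subseteq u\cup v$, the labels of $u$ and $v$ are $p$ and $q$ in some order. By Propositions 5 and 6, $C\in\mathcal V(\mathbf D)$.

**Parts of $B_2$.** Say $u\subseteq X$ and $v\subseteq X'$. Label a block $w\subseteq u$ by $b$ if it meets $M$, and by $a$ otherwise. Label a block $w\subseteq v$ by $d$ if it meets $M$, and by $c$ otherwise. Label the rest of $C^-$ by $e$.

Products within one side are preserved. If $w_1\subseteq u$ and $w_2\subseteq v$ have a proper product, then $w_1\cup w_2\in\mathcal Z_0$. Their labels are therefore $a,d$ or $b,c$, with product $e$. So this is a test in both $\mathbf T_1$ and $\mathbf T_2$, and it detects $u,v$. Hence $C\in\mathcal V(\mathbf T_1)\cap\mathcal V(\mathbf T_2)$.

**Non-membership.** Suppose that $B_i\in\mathcal V(A)$. Let $F$ be the finite free algebra of $\mathcal V(A)$ on $X\cup X'\cup\{z\}$. Define $\pi:F\to B_i$ by $\pi(x)=\{x\}$ for $x\in X\cup X'$ and $\pi(z)=e$. Apply Proposition 2 to $Y=\pi^{-1}(e)$, obtaining $g$ with constant value $\gamma\in Y$.

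Let $t=z(t_1t_2)$, where $t_1$ and $t_2$ are terms with variable sets $X$ and $X'$. Then $\pi(t)=\infty$, and hence $\pi(g(t))=\infty$.

Let $\varphi:F\to A$ be any homomorphism. By Proposition 3(1), some $H\in\mathcal H$ satisfies $\varphi(H)=\varphi(X)$ and $\varphi(H')=\varphi(X')$. In $t$, replace each variable of $X\setminus H$ by one of $H$ with the same $\varphi$-value, and do likewise in $X'$. The resulting term $t^*$ has $\varphi(t^*)=\varphi(t)$ and $\pi(t^*)=e$. Therefore

$$\varphi(g(t))=\varphi(g(t^*))=\varphi(\gamma).$$

Homomorphisms to $A$ separate the points of $F$, so $g(t)=\gamma$. This contradicts $\pi(\gamma)=e$. ∎

### 6.2. Failure of Inheritance

**Theorem 5.** *A finite commutative directoid $A$ that satisfies (cross) but not (inh) is nonfinitely based.*

*Proof.* By Propositions 4 and 7, $\mathbf N\in\mathcal V(A)$. Take $\langle X,R\rangle$ from Theorem 2 with $m=2^k$. For $x\in X$, put $\nu(x)=[x]'$ and $\nu(x')=[x]$.

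Let $B_3$ consist of the points of $X\cup X'$, the blocks, and $e<\infty$ on top. Blocks are ordered by inclusion, and a point lies below the blocks containing it. In particular, $\xi<\{\xi\}$. The only proper products of incomparable elements are the following:

- two blocks on the same side multiply to their union;
- $\xi\cdot\nu(\xi)=e$ for each point $\xi$ with $\nu(\xi)\ne\emptyset$.

This directoid is exact.

**Parts of $B_3$.** Let $C$ be a $k$-part, and let $u,v\in C^-$ have product $\infty$. Either $u$ and $v$ are on opposite sides, or one is a point incomparable with the other. So the ideals ${\downarrow}u$ and ${\downarrow}v$ of $C$ are disjoint.

Call a pair $\{\xi,\nu(\xi)\}$ a *link* if it has one member in each ideal. Links give the only proper products between the two ideals. If there is no link, Proposition 6(1) detects $u,v$.

Suppose that there is a link. Then one of $u,v$ is a block containing a point $\alpha$ that lies in the block of no link:

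- If one of them, say $v$, is a point, the only link is $\{v,\nu(v)\}$. Since $uv=\infty$, the inclusion $\nu(v)\subseteq u$ is strict. Take $\alpha\in u\setminus\nu(v)$.
- Suppose both are blocks and no such $\alpha$ exists. The point $\xi$ of any link lies in $u\cup v$, and so belongs to $\nu(\eta)$ for the point $\eta$ of some link. There are fewer than $2^k$ links. Iterating and dropping primes gives a closed directed walk of length less than $2^k$ in $\langle X,R\rangle$, which is impossible.

Say $\alpha\in u$. Label the blocks $w\subseteq u$ containing $\alpha$ by $b$, and all other elements of ${\downarrow}u$, including its points, by $a$. Label ${\downarrow}v$ by $c$, and the rest of $C^-$ by $e$. This map is isotone and preserves unions of blocks. Every link has labels $a,c$. So it is a test in $\mathbf N$, and it detects $u,v$. Hence $C\in\mathcal V(\mathbf N)$.

**Non-membership.** Order the points linearly. Take variables $\xi,\hat\xi$ for each point, and one more variable $z$. For a block $U$, let $t_U$ be the product of the factors $(\xi\hat\xi)$, $\xi\in U$, in increasing order. Let $r$ be the product that begins with $z$ and continues with all the factors $(\xi\,t_{\nu(\xi)})$ for which $\nu(\xi)\neq\emptyset$. Consider

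$$t_X\,t_{X'}\le r. \tag{1}$$

In $B_3$, send $\xi$ to the point $\xi$, $\hat\xi$ to $\{\xi\}$, and $z$ to $e$. Then $t_U$ has value $U$. The two sides of (1) become $\infty$ and $e$, so (1) fails.

Now take any assignment in $A$. At most $h$ factors of $t_X$ are first occurrences of their values. Some $\nu(y')$ contains all the corresponding points, so $t_{\nu(y')}$ and $t_X$ have the same value. Likewise some $t_{\nu(x)}$ has the value of $t_{X'}$. Thus

$$x\le t_X,\qquad y'\le t_{X'},\qquad x\,t_{X'}\le r,\qquad t_X\,y'\le r .$$

By (cross), (1) holds in $A$. So $B_3\notin\mathcal V(A)$. ∎

### 6.3. Failure of Stability

**Theorem 6.** *A finite commutative directoid $A$ that fails (stab) is nonfinitely based.*

*Proof.* Let $p,q,y,c$ witness the failure. Put $s=pq$, $f=ys$ and $e=fc$. Then $y,c\le e$ and $yc\not\le e$, so $\mathbf E\in\mathcal V(A)$.

For a graph $G$, let $B(G)$ consist of the vertices and six further symbols $y,s,f,c,e,\infty$. Its order is generated by

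$$v<y,s<f<e<\infty\quad(v\text{ a vertex}),\qquad c<e .$$

The only proper products of incomparable elements are $ys=f$, $fc=e$, and $vw=s$ for adjacent vertices $v,w$.

**Bipartite graphs.** Suppose that $G$ is bipartite.

- All principal down-sets of $B(G)^-$ other than ${\downarrow}y$ are ideals. They separate every pair of distinct elements except $y,f$.
- Proposition 6(1) detects pairs of distinct nonadjacent vertices. Applied to ${\downarrow}s$ and $\{c\}$, it detects all remaining pairs with product $\infty$ except $y,c$.
- Send the two color classes to $p$ and $q$, and the symbols $y,s,f,c,e$ to their namesakes in $A_e$. This is a test. It detects $y,c$, and it separates $y$ from $f$ because $yc\ne fc$ in $A_e$.

So $B(G)\in\mathcal V(A)$ by Proposition 5.

**Non-membership.** Now take $G$ from Theorem 1. Each $k$-part of $B(G)$ lies in $B(G_0)$ for an induced subgraph $G_0$ with at most $k$ vertices. This subgraph is a forest, so the part lies in $\mathcal V(A)$.

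Treat $y,c,z$ and the vertices $v_1,\dots,v_n$ as variables. Put $t=yv_1\cdots v_n$. Let $r$ be the product that begins with $z$ and continues with the factors $\big((t(vw))c\big)$, one for each edge $\{v,w\}$.

Any assignment in $A$ gives the ends of some edge the same value. For that edge $t(vw)=t$. Hence $A$ satisfies $tc\le r$. In $B(G)$, send $z$ to $e$ and the other variables to their namesakes. Then $tc=\infty$ and $r=e$. So $B(G)\notin\mathcal V(A)$. ∎

### 6.4. The Classification

**Theorem 7.** *For a finite commutative directoid $A$, the following are equivalent:*

1. *$A$ is finitely based.*
2. *$A$ satisfies (inh) and (stab).*
3. *$A\in\mathcal V(\mathbf E)$.*

*Proof.* By Theorem 3, (2) and (3) are equivalent and imply (1). Let $A$ be finitely based. Proposition 7 and Theorem 4 show that it satisfies (sum) and (cross). Theorem 5 then gives (inh), and Theorem 6 gives (stab). ∎

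**Corollary 1.**

1. *Exactly three finitely generated varieties of commutative directoids are finitely based.*
2. *Whether an $n$-element commutative directoid is finitely based can be decided with $O(n^4)$ table look-ups.*
3. *Up to isomorphism, $\mathbf D$ and $\mathbf N$ are the only nonfinitely based commutative directoids with at most five elements.*

*Proof.* The first two parts follow from Theorems 3 and 7. Both $\mathbf D$ and $\mathbf N$ fail (inh), and by Proposition 7 any failure of (inh) produces one of them as a quotient of a subdirectoid. In a failure of (stab), $p$ and $q$ are incomparable, $p,q<y<y(pq)$, and $c$ is incomparable with $y$. Also $yc\not\le y(pq)$. So $p,q,y,y(pq),c,yc$ are six distinct elements. ∎

## 7. Inherently Nonfinitely Based Directoids

### 7.1. The Seven-Element Example

**Theorem 8.** *$\mathbf K$ is inherently nonfinitely based.*

*Proof.* Fix $k\geq1$. Free groups are residually finite. So some finite group $\Gamma$ has elements $\sigma,\tau$ on which no nonempty reduced word of length at most $6k^2$ is trivial.

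Form a graph on $\Gamma\times\mathbb N$ by joining each node $(\gamma,n+1)$ to its two *children* $(\gamma\sigma,n)$ and $(\gamma\tau,n)$. These children are *siblings*, and the second coordinate of a node is its *level*. Walks without backtracking spell reduced words, so the graph has no cycle of length at most $6k^2$. In particular, two siblings have only one common parent.

Let $B$ consist of the nodes, with descendants below ancestors, and a greatest element $\infty$. The product of two siblings is their common parent. All other incomparable pairs have product $\infty$. Then $B$ is infinite, and is generated by $\infty$ and the finitely many nodes of level $0$. For siblings $u,v$,

$$x<uv\ \longleftrightarrow\ x\le u\ \text{ or }\ x\le v. \tag{2}$$

By Proposition 1, it suffices to show that each $k$-part $C$ lies in $\mathcal V(\mathbf K)$.

**Bands.** Call an element of $C^-$ *basic* if it is not a product of two siblings in $C$. Basic elements are generators. Expand each element of $C^-$ into a finite binary tree, by repeatedly splitting non-basic elements into their children.

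If some tree had height at least $k$, one would have height exactly $k$. It would have at least $k+1$ leaves, all distinct because there are no short cycles. This is impossible. So every element of $C^-$ lies fewer than $k$ levels above a generator, and $C^-$ meets at most $k^2$ levels.

A *band* is the set of all nodes of $B$ in a maximal run of consecutive levels met by $C^-$. Siblings in $C$ lie in the same band as their product. For a node $x$ in a band, let $(x]$ be the set of nodes of that band below or equal to $x$.

Consider a union of at most three sets of the form $(x]$, connected through their intersections. Any two of its nodes are joined within it by a path of length at most $6(k^2-1)$. Since there are no short cycles,

$$\text{such a union contains the parent of any two siblings it contains.} \tag{3}$$

In particular, for $x\in C^-$, the elements of $C^-$ lying in $(x]$ or in lower bands form an ideal. These ideals separate the points of $C^-$. It remains to detect each pair $x,y\in C^-$ with $xy=\infty$.

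**Both elements in one band.** The first task is to find down-sets $P,Q$ of the band such that

- $x\in P\setminus Q$ and $y\in Q\setminus P$;
- each of $P,Q$ is closed under products of siblings;
- no sibling pair has one member in $P\setminus Q$ and the other in $Q\setminus P$.

The sets $(x]$ and $(y]$ will do, unless there are siblings $x_0\in(x]\setminus(y]$ and $y_0\in(y]\setminus(x]$. In that case one may assume $x_0\ne x$, since $xy=\infty$. The level of $w=x_0y_0$ is then at most that of $x$, so $w$ is in the band. Put $P=(x]$ and $Q=(y]\cup(w]$.

If $x\le w$, then $x=w$ by levels, contradicting $y_0\not\le x$. So the first condition holds. The second follows from (3). Also by (3), two siblings in $P\cup Q$ have their parent in $P$ or in $Q$. They therefore both lie in $P$ or both in $Q$, which gives the third condition.

Label $P\cap Q$ and all lower bands by $0$. Label $P\setminus Q$ by $r$, $Q\setminus P$ by $s$, and all other nodes by $e$. The three conditions show that this restricts to a test of $C$ in $\mathbf K$ that detects $x,y$.

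**Different bands.** Say $x$ lies in the lower band $\Lambda$. If $x$ is basic, put $u_1=u_2=x$. Otherwise let $u_1$ and $u_2$ be leaves of the expansion trees of its two children. Both are basic and lie in $\Lambda$. For $w\in\Lambda$,

$$u_1,u_2\le w\ \longleftrightarrow\ x\le w. \tag{4}$$

Indeed, if $x$ is not basic, a path of length less than $2k^2$ joins $u_1$ to $u_2$ through $x$. If $u_1,u_2\le w$, they are also joined by such a short path inside $(w]$. The two paths coincide, so $x\in(w]$.

Label $C^-$ as follows.

- In bands below $\Lambda$, use $0$.
- In $\Lambda$, use $0,p,q$ or $s$, according as the element is above neither of $u_1,u_2$, only $u_1$, only $u_2$, or both.
- In higher bands, use $e$ for elements above $x$, and $r$ for the others.

By (4), this map is isotone. The sets $\{0,p,q,s\}$ and $\{r,e\}$ are subsemilattices of $\mathbf K$. A product of siblings in $C$ is never $u_1$ or $u_2$, and in a higher band it is not $x$. So (2) shows that all such products are preserved. The labels of $x$ and $y$ are $s$ and $r$, and the pair is detected.

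Proposition 5 now gives $C\in\mathcal V(\mathbf K)$. ∎

### 7.2. Minimality

**Theorem 9.** *Every commutative directoid that satisfies (step) is locally finite.*

*Proof.* Suppose that an infinite directoid satisfying (step) is generated by a finite set $G$. By considering shortest terms, each element outside $G$ is a product of two incomparable elements.

**A minimal infinite down-set.** The intersection $W$ of a chain of infinite down-sets is infinite. Otherwise some member $W_1$ of the chain would miss the finite set $(G\cup WW)\setminus W$, and induction on terms would give $W_1\subseteq W$.

By Zorn's lemma there is a minimal infinite down-set $W$. By minimality, each $x\in W$ lies below all but finitely many elements of $W$. So principal down-sets in $W$ are finite, and finite subsets of $W$ have upper bounds in $W$.

**Factorization.** For each $w\in W$ there is $w^+\in W$ above $w$ with the following property:

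$$\text{every } z\in W \text{ with } z\not\le w^+ \text{ is a product of two incomparable elements above } w. \tag{5}$$

To see this, choose $w_1\in W$ above $w$ and above every element of $W$ that is not above $w$. Let $F$ be the finite set of elements of $W$ not above $w_1$. Let $w^+\in W$ be an upper bound of $w$ and of $(G\cup FF)\cap W$.

If $z\in W$ and $z\not\le w^+$, then $z=pq$ with $p,q$ incomparable and not both in $F$. Say $p\ge w_1$. Then $q\ge w$, since otherwise $q\le w_1\le p$.

**Products become joins.** Fix $w\in W$ and put $r=w^+$. Let $r\le x,c\le e$ with $e\in W$. It will be shown that $xc\le e$.

Choose $y$ maximal subject to $r\le y\le x$ and $yc\le e$; the element $r$ qualifies. Suppose $y\ne x$, and take a minimal $z\le x$ with $z\not\le y$. By (5) and minimality, $z=pq$ with $w\le p,q\le y$.

Applying (step) with $y,x$ in place of $c,e$ gives $yz\le x$. Applying it as stated gives $(yz)c\le e$. Since $y<yz$, this contradicts maximality. So $xc\le e$.

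It follows that $W_r=\{x\in W:r\le x\}$ is closed under products and is a semilattice. By (5) for $r$ and induction, it is generated by its finitely many elements below $r^+$. So $W_r$ is finite, although it is cofinite in the infinite set $W$. This is a contradiction. ∎

**Theorem 10.** *Up to isomorphism, $\mathbf K$ is the only inherently nonfinitely based commutative directoid with at most seven elements.*

*Proof.* Such a directoid $A$ fails (step), by Theorem 9 and Proposition 4. Take a witness and put $f=y(pq)$. Then $pq\not\le y$. So $p$ and $q$ are incomparable, and $w<p,q<y<f$.

- If $f\le e$, then $f$ and $c$ are incomparable, because $fc\not\le e$. The eight elements $w,p,q,y,f,c,e,fc$ are then distinct, which is impossible.
- If $f\not\le e$, then $y$ and $pq$ are incomparable. The elements $w,p,q,y,pq,e,\infty$ form a copy of $\mathbf K$ in $A_e$. Since $|A|\le7$, it follows that $A\cong\mathbf K$. ∎

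**Remark 1.** By Theorems 4 and 10, $\mathbf D$ lies in a finitely based locally finite variety, but in no finitely based finitely generated variety.

## 8. Parthood Perspective

In applications the space is given and the operation has to be chosen. The preceding results determine when the choice can have a finite equational description.

**Theorem 11.** *Let $S$ be a finite up-directed ordered set.*

1. *Some join directoid on $S$ is finitely based if and only if every two overlapping elements have a least upper bound. A commutative one can then be chosen.*
2. *If $S$ has a least element, a join directoid on $S$ is finitely based if and only if it is a semilattice.*
3. *All commutative directoids on $S$ are finitely based if and only if any two incomparable elements with more than one common upper bound are both minimal.*

*Proof.* Let $1$ be the greatest element of $S$.

First, a finitely based finite join directoid $A$ satisfies (sum), even without commutativity. Suppose that $w\le p,q\le e$ and $pq\not\le e$. If $qp\le e$, replace $e$ by $qp$. In $A_e\times A_e$, the pairs $(w,w),(p,q),(q,p),(e,e)$ and all pairs with a coordinate $\infty$ form a subgroupoid. Collapsing the pairs with a coordinate $\infty$ gives $\mathbf D$, contrary to Theorem 4. This proves (2) and the necessity in (1).

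For sufficiency in (1), let $ab$ be the least upper bound when $a$ and $b$ overlap, and $1$ otherwise. In (inh), if $e\ne1$ then $a$ and $c$ overlap. So $b$ and $c$ overlap, and $bc\le e$. In (stab), $y(pq)$ is $y$ or $1$. Theorem 7 now applies.

For (3), suppose that $b$ and $c$ are incomparable, that $b,c\le e<1$, and that $a<b$. Choose $bc=1$, and choose $ac=e$ unless $a\le c$. Then (inh) fails.

Conversely, assume the stated condition. Whenever $b,c\le e$ and $bc\not\le e$, the element $b$ is minimal. A failure of (inh) would therefore have $a=b$, and a failure of (stab) would have $p=q=y$. Both are impossible. ∎

**Corollary 2.** *Let $\langle S,R\rangle$ be a finite up-directed space, not necessarily transitive. Suppose that $R$ restricts to the order of $\mathbf D$ on some five elements. Then some groupoid of $S$ is nonfinitely based, and so is its power groupoid $\langle\wp(S),\cdot\rangle$.*

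*Proof.* Choose the products of these five elements as in $\mathbf D$. The groupoid embeds in its power groupoid through singletons, so Theorem 4 applies to both. ∎

**Remark 2.** These results concern the laws of the groupoid operation alone. The finite power algebras of [16], taken with their Boolean operations, generate congruence distributive varieties. They are therefore finitely based by Baker's theorem [2].

## 9. Further Directions and Remarks

In this research

- the finitely based finite commutative directoids are classified,
- a five-element obstruction to finite bases is obtained for arbitrary finite groupoids,
- the smallest inherently nonfinitely based commutative directoid is determined, and
- the finite up-directed ordered sets that carry a finitely based join directoid are characterized.

The classification does not cover all noncommutative join directoids, or all groupoids of non-transitive parthood spaces. For these, only Theorem 4 and its consequences in Section 8 are proved. A description of all inherently nonfinitely based finite commutative directoids is also left open. For that property, $\mathbf K\in\mathcal V(A)$ is sufficient and the failure of (step) is necessary.
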